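# Beyond the Hybrid Trade-Off for Online Bin Covering with Frequency Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study online bin covering with item sizes from a known finite set $S$ and an untrusted prediction of the frequency of each size. The best known guarantee valid for all $S$, due to Berg and Kamali, approaches robustness $\alpha$ at consistency $1-\alpha$. We obtain robustness $(3-\sqrt3)\alpha>1.267\alpha$ for $\alpha\le0.3$, and a strict improvement for every $\alpha\in(0,\frac12)$. In particular, the optimal robustness $\frac12$ is compatible with consistency $0.573$. For large $S$, we also lower their impossibility bound from $2\alpha$ to $\frac{12}{7}\alpha$, even for randomized algorithms. Finally, we sharpen their bound for the purely online problem with sizes $\frac1k,\dots,\frac kk$ and give a matching algorithm: the optimal competitive ratio is $\frac12+\frac{1}{4(\ln k-\ln\ln k)+O(1)}$.

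## 1 Introduction

In *Bin Covering*, items with sizes in $(0,1]$ are distributed into bins, and the profit is the number of bins that receive total size at least $1$. An online algorithm must assign each item permanently before it sees the next one. We consider the discrete version $\mathrm{DBC}_S$, in which all sizes come from a known finite set $S$. An important special case is $F_k=\{\frac1k,\dots,\frac kk\}$.

An algorithm may be given a prediction of the fraction of items of each size. Its *consistency* is its competitive ratio when the prediction is correct, and its *robustness* is its competitive ratio when the prediction is arbitrary. One can trade these against each other by dividing the input between an algorithm that follows the prediction and one that ignores it. We show that a better trade-off is possible.

### 1.1 Previous Work

Dual-Next-Fit (DNF), which fills one bin at a time, is $\frac12$-competitive [2]. For unrestricted sizes, this is optimal among deterministic [6] and randomized [7] algorithms. Better ratios are possible with trusted advice [4, 5].

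Frequency predictions were used for bin packing by Angelopoulos, Kamali, and Shadkami [1], and for bin covering by Berg and Kamali [3]. The latter paper gives the following bounds, which to our knowledge have not been improved. Here $H_j=\sum_{i=1}^j\frac1i$.

- Without predictions, no algorithm for $F_k$, $k\ge5$, has competitive ratio above $\frac12+\frac1{H_{k-1}}$.
- The *Group Covering* algorithm is $(1-\varepsilon)$-consistent. Its *hybrid* with a $c$-competitive algorithm, at trust level $\lambda$, is $(\lambda(1-\varepsilon)+(1-\lambda)c)$-consistent and $(1-\lambda)c$-robust.
- On $F_k$, as $k\to\infty$, a deterministic $(1-\alpha)$-consistent algorithm is at most $2\alpha$-robust.

By the first bound, the two guarantees of the hybrid sum to at most $1+O(1/\log k)$ on $F_k$, whichever online subroutine it uses.

### 1.2 Contribution

Throughout, $k=|S|$.

**Purely online setting:** We determine how quickly the optimal ratio for $F_k$ tends to $\frac12$. Its distance from $\frac12$ is asymptotically a quarter of the bound in [3].

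**Theorem 1.** *Let $k\ge25$ and $\Lambda=\ln k-\ln\ln k$. The optimal deterministic and randomized competitive ratios for $\mathrm{DBC}_{F_k}$ both lie between $\frac12+\frac1{4\Lambda+40}$ and $\frac12+\frac1{4\Lambda-8}$.*

This follows from Theorems 11 and 13.

**Prediction setting:** We improve both sides of the trade-off.

**Theorem 2.** *For every finite $S$ and every $R\in[0,\frac12]$, some deterministic $R$-robust algorithm has consistency at least $1-\frac{2+\sqrt2}{4}R$. If $R\le0.388$, consistency $1-\frac{3+\sqrt3}{6}R$ is attainable. Conversely, every $R$-robust algorithm for $F_k$, even a randomized one, has consistency at most $1-\frac7{12}R+O(k^{-1/2})$.*

This follows from Theorems 4 and 10. For $F_k$ with $k\to\infty$, the bounds compare as follows.

| Best possible value of | Range from [3] | New range |
|---|---|---|
| robustness at consistency $1-\alpha$, $\alpha\le0.3$ | $[\alpha,\ 2\alpha]$ | $[1.267\alpha,\ 1.715\alpha]$ |
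| consistency at robustness $\frac12$ | $[0.5,\ 0.75]$ | $[0.573,\ 0.709]$ |

The additive constants of our prediction algorithms are $O(k^2)$, regardless of the sizes in $S$.

We borrow placeholders, and the splitting of each size among several strategies, from [1, 3]. Boyar et al. [4] already classify optimal bins by their number of large items and reserve bins of small items for large ones. Their advice tells them how many bins to reserve and to what level. Our algorithms must manage without such trusted information.

## 2 Preliminaries

### 2.1 Online Discrete Bin Covering

An instance is a sequence $\sigma$ of $n$ items from $S$, where $n$ is unknown to the algorithm. The *level* $\operatorname{lev}(X)$ of a multiset $X$ is its total size.

Our algorithms give each item of size $1$ its own bin, as does some optimal solution, so we ignore these items. An item $x<\frac12$ is *small*. An item $y\in[\frac12,1)$ is *large*, and its *gap* is $g_y=1-y$. To *discard* an item is to place it in a bin that we do not count.

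A *bin type* is an inclusion-minimal multiset of sizes with level at least $1$. It contains zero, one, or two large items. We may assume that every covered bin of an optimal solution is a bin type.

### 2.2 Performance Measures

An algorithm is $c$-competitive if $\mathrm{ALG}(\sigma)\ge c\cdot\mathrm{OPT}(\sigma)-b$ for all $\sigma$, where $b$ does not depend on $\sigma$. For randomized algorithms, $\mathrm{ALG}(\sigma)$ denotes the expected profit. The competitive ratio is the supremum of such $c$.

### 2.3 Dividing Items Fractionally

We use a weak form of chairman assignment [9].

**Lemma 3.** *Suppose an online rule divides every item fractionally among $m$ destinations. Then whole items can be assigned online and deterministically so that, for each size, the shortfalls of the destinations sum to at most $m$.*

*Proof.* Fix a size. For each destination, keep track of the fractional amount minus the number of whole items received. After the fractions of a new item are added, these differences sum to $1$. Send the item to a destination whose difference is positive. All differences then remain above $-1$ and sum to $0$, so their positive parts sum to at most $m$. ∎

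## 3 Predictions Setting

The algorithm now receives a vector $\hat f=(\hat f_s)_{s\in S}$ of frequencies. The prediction is *correct* if $\sigma$ contains exactly $n\hat f_s$ items of each size $s$.

### 3.1 A Stronger Impossibility Result

The construction in [3] forces the algorithm to pair large items. We precede this with a phase that forces it to waste small items.

**Theorem 4.** *Let $k\ge16$. If a possibly randomized algorithm for $F_k$ is $C$-consistent and $R$-robust, then $12C+7R\le12+20/\lfloor\sqrt k\rfloor$.*

*Proof.* Set $m=\lfloor\sqrt k\rfloor$ and $q=\lceil k/m\rceil$, so that $q\ge m\ge4$. Let $x=\frac mk$ and $y=1-\frac{m+1}k$, and predict frequency $\frac13$ for each of $x$, $y$, and $\frac1k$.

For $N$ divisible by $4q$, present $N$ items of size $x$, then $N$ of size $y$, and then $N$ of size $\frac1k$. Let $\sigma_i$ consist of the first $i$ phases. The prediction is correct for $\sigma_3$, and
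$$\mathrm{OPT}(\sigma_1)=N/q,\qquad \mathrm{OPT}(\sigma_2)\ge 3N/4,\qquad \mathrm{OPT}(\sigma_3)=N.$$
The middle bound uses $N/2$ bins $\{y,x,x\}$ and $N/4$ bins $\{y,y\}$.

Give $y$ weight $2$, and give every other item weight $k/m$ times its size. The total weight is $(3+\frac1m)N$. We claim that
$$(q-4)\,\mathrm{ALG}(\sigma_1)+\mathrm{ALG}(\sigma_2)+3\,\mathrm{ALG}(\sigma_3)\le\left(3+\tfrac1m\right)N.$$
Fix the random choices, and compare what each bin contributes to the left-hand side with its weight.

- A bin first covered in phase 1 contributes $q$. It holds at least $q$ items $x$, each of weight $1$.
- A bin first covered in phase 2 contributes $4$. It contains $\{y,y\}$ or $\{y,x,x\}$, both of weight $4$.
- A bin first covered in phase 3 contributes $3$. Its weight is at least $2+\frac{m+1}m$ if it holds one item $y$, and at least $4$ otherwise.

This proves the claim. Letting $N\to\infty$ gives $(\frac74-\frac4q)R+3C\le3+\frac1m$. The theorem follows from $R\le1$ and $q\ge m$. ∎

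### 3.2 The Layered Covering Algorithm

*Layered Covering* (LC) has parameters $R\in[0,\frac12]$ and $\kappa\in[\frac R2,\frac{3R}4]$. Set
$$z=1-R-\kappa,\qquad\beta=1-2R,\qquad\theta=\min\{\kappa,\beta\},\qquad\gamma=\kappa+\theta,$$
all of which are nonnegative, and
$$C=1-\frac R2-\frac\kappa4-\frac{R^2}{4(\gamma+\kappa)}.\tag{1}$$
For $R=0$, the last term is read as $0$.

Besides following the prediction, LC builds piles of small items for the predicted large sizes. The more of these sizes actually arrive, the more piles become useful. LC therefore pairs many of the large items that arrive early, and fewer of those that arrive late.

#### The Strategy of Layered Covering

**The plan.** Let $B(s)$ be the multiplicity of size $s$ in bin type $B$. LC computes a basic optimal solution of
$$\max\sum_Bw_B\qquad\text{subject to}\qquad\sum_Bw_BB(s)\le\hat f_s\ \text{ for all }s,\qquad w\ge0.$$
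At most $k$ types have $w_B>0$, and we call them *planned*. Let $W_i$ be the total weight of the types with $i$ large items. If the prediction is correct, then
$$\mathrm{OPT}(\sigma)\le n(W_0+W_1+W_2).\tag{2}$$

Let $p_y$ be the total weight of the types with exactly one large item, of size $y$. Put $Y=\{y:p_y>0\}$, and for $y,y'\in Y$ define
$$\mu_y=\frac{p_y}{W_1},\qquad\phi(y',y)=\frac{g_{y'}}{g_{y'}+g_y},\qquad D_y=\sum_{y'\in Y}\mu_{y'}\phi(y',y)\le1.$$
If $W_1=0$, then $Y$ is empty, and all sums and integrals below that involve $Y$ vanish.

**The lines.** LC sends items to the following *lines*, each of which has its own bins. For each line we define a *value* in terms of the amounts $m_s$ of each size $s$ that it receives.

- The *pair line* runs DNF on large items. Its value is $\frac12\sum_ym_y$.
- The *uniform line* of a small size $x$ runs DNF on items of that size. Its value is $m_x/\lceil1/x\rceil$.
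- Each planned type $B$ with at most one large item has a *plan line*. It puts its $j$th item of size $s$ in its bin number $\lceil j/B(s)\rceil$. Its value is $\min_{s\in B}m_s/B(s)$.
- The *pile line* of $y\in Y$ collects the items of each small size $x$ into piles of $\lceil g_y/x\rceil$ items. Its $j$th bin holds the $j$th pile to be started and the $j$th item of size $y$. Its value is $\min\{m_y,\sum_xm_x/\lceil g_y/x\rceil\}$. We call the second argument its *supply*.

**The tiles.** The $j$th item of size $y\in Y$ *occupies* the heights
$$h\in\big[(j-1)W_1/\hat f_y,\ jW_1/\hat f_y\big).$$
Let $t(h)$ be the sum of $\mu_{y'}$ over the sizes $y'$ that occupy height $h$ so far. The *tile* of an arriving item consists of the points $(h,\tau)$ such that the item occupies $h$ and $t(h)\le\tau<t(h)+\mu_y$, with $t$ evaluated just before the arrival.

Thus the tiles are disjoint subsets of $[0,\infty)\times[0,1)$, and each is known when its item arrives. A tile of size $y$ is a finite union of rectangles with total area $p_y/\hat f_y\le1$. At height $h$, the tiles partition $[0,t(h))$, and each size present has one interval, of length $\mu_y$.

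At a point $(h,\tau)$ of a tile of size $y$, define
$$u=\beta+\gamma\tau,\qquad d=\min\{u,\ \kappa D_y\},\qquad e=\min\{u,\ z+\kappa D_y\}.$$
Here $e$ will be the fraction left unpaired, and $d$ the fraction sent to piles. Note that $0\le e-d\le z$ and $e\le1-R$.

> **Algorithm 1: LC.** Divide each item as follows, and round by Lemma 3.
>
> 1. For a small item $x$, send
>    - $R(1+x)$ to its uniform line,
>    - $(\kappa-Rx)\mu_y$ to the pile line of each $y\in Y$, and
>    - $zw_BB(x)/\hat f_x$ to the line of each planned type $B$ containing $x$.
>
>    Discard the rest.
> 2. For a large item $y\in Y$ with tile $T$, send
>    - $\iint_Td$ to the pile line of $y$, and
>    - $\frac{w_B}{p_y}\iint_T(e-d)$ to each plan line whose type $B$ contains $y$.
>
>    Send the rest to the pair line.
> 3. Send a large item $y\notin Y$ to the pair line.

The fractions in Step 1 are nonnegative because $\kappa\ge R/2$, and they sum to at most $R+\kappa+z=1$. Those in Step 2 sum to $\iint_Te\le1$.

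#### Analysis of LC

Let $\Phi$ be the total value of the lines under the fractional division.

**Lemma 5.** *$\mathrm{LC}(\sigma,\hat f)\ge\Phi-O(k^2)$.*

*Proof.* For whole items, the value of a line exceeds its number of covered bins by at most $1$, or by at most $k$ for a pile line, which has at most $k$ unfinished piles. Values are nondecreasing in each $m_s$, and lowering one $m_s$ lowers the value by at most the same amount. There are at most $2k+2$ destinations and $k$ sizes, so Lemma 3 gives the claim. ∎

Since $(1+x)/\lceil1/x\rceil\ge x$, the uniform lines have total value at least $RV$, where $V$ is the total size of the small items. Next we bound the supply of piles.

**Lemma 6.** *Let $y,y'\in Y$, and let $X$ be a multiset of small items with $\operatorname{lev}(X)\ge g_{y'}$. Then $X$ contributes at least $\mu_y\big(\kappa\,\phi(y',y)-R\operatorname{lev}(X)\big)$ to the supply of the pile line of $y$.*

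*Proof.* The contribution is $\mu_y\sum_{x\in X}(\kappa-Rx)/\lceil g_y/x\rceil$. The subtracted terms in the sum total at most $R\operatorname{lev}(X)$, and
$$\sum_{x\in X}\frac1{\lceil g_y/x\rceil}\ge\sum_{x\in X}\frac x{x+g_y}\ge\frac{\operatorname{lev}(X)}{\operatorname{lev}(X)+g_y}\ge\phi(y',y).\qquad∎$$

From now on, $t(h)$ refers to the end of the input. Fix a height $h$, and let $y(\tau)$ be the size of the tile containing $(h,\tau)$. For a finite union of intervals $A\subseteq[0,t(h))$, of total length $|A|$, put
$$\pi_A(\tau)=\kappa\int_A\phi\big(y(\tau'),y(\tau)\big)\,\mathrm d\tau'.$$
Then $\pi_A(\tau)\le\kappa D_{y(\tau)}$, with equality if $A=[0,1)$.

The next lemma uses the identity $\phi(y',y)+\phi(y,y')=1$ in the manner of Landau's condition on tournament scores [8]. This makes the analysis independent of the gaps and of the arrival order.

**Lemma 7.** *At every height:*

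1. $\int_A\min\{u,\pi_A\}\ge\gamma|A|^2/4$.
2. *If $t(h)=1$, then $\int_0^1e\ge2C-1$.*

*Proof.* Fix $\zeta\ge0$. Let $U\subseteq A$ be the set on which $\zeta+\pi_A<u$, and put $s=|U|$ and $r=|A|-s$. By the identity,
$$\int_U\pi_A\ge\kappa\int_U\int_U\phi\big(y(\tau'),y(\tau)\big)\,\mathrm d\tau'\,\mathrm d\tau=\frac{\kappa s^2}2.$$
Since $u$ is nondecreasing, $\int_{A\setminus U}u\ge\int_0^ru$. Hence
$$\int_A\min\{u,\zeta+\pi_A\}\ge\beta r+\frac{\gamma r^2}2+\zeta s+\frac{\kappa s^2}2.\tag{3}$$

For part 1, take $\zeta=0$. The right-hand side of (3) minus $\gamma(r+s)^2/4$ equals
$$\frac{(\kappa-\theta)(r-s)^2}4+\frac{\theta r^2}2+r(\beta-\theta s),$$
which is nonnegative because $\theta=\min\{\kappa,\beta\}$ and $s\le1$.

For part 2, take $A=[0,1)$ and $\zeta=z$. The integrand in (3) is then $e$. With $s=1-r$, the right-hand side is
$$1-R-\frac\kappa2-Rr+\frac{(\gamma+\kappa)r^2}2\ \ge\ 1-R-\frac\kappa2-\frac{R^2}{2(\gamma+\kappa)}=2C-1.\qquad∎$$

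**Lemma 8.** *For every instance and every prediction, $\Phi\ge R\cdot\mathrm{OPT}(\sigma)$.*

*Proof.* Fix an optimal solution with $N_i$ covered bins containing $i$ large items. Call a large item *single* if it is the only large item in a covered bin, and let $V_1$ be the total size of the small items in these bins. Let $L$ be the number of large items in $\sigma$. Then
$$V\ge N_0+V_1\qquad\text{and}\qquad L-N_1\ge2N_2.$$

Let $A_h\subseteq[0,t(h))$ be the part of height $h$ that lies in tiles of single items, and put $a(h)=|A_h|$. Since tiles have area at most $1$,
$$\int a(h)\,\mathrm dh\le N_1,\qquad\int\big(t(h)-a(h)\big)\,\mathrm dh\le L-N_1.\tag{4}$$

*The pile lines.* Fix $y\in Y$. Apply Lemma 6 to the small items accompanying each single item that has a tile. All other small items contribute nonnegatively. Using again that tiles have area at most $1$, the supply for $y$ is at least
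$$\kappa\mu_y\int\!\!\int_{A_h}\phi\big(y(\tau'),y\big)\,\mathrm d\tau'\,\mathrm dh-R\mu_yV_1.$$
Size $y$ has width at most $\mu_y$ at each height. The first term is therefore at least the integral of $\pi_{A_h}$ over the tiles of single items of size $y$. The amount of size $y$ sent to this line is at least the integral of $d$ over the same tiles.

Moreover, $\min\{d,\pi_{A_h}\}=\min\{u,\pi_{A_h}\}$ on these tiles, because $\pi_{A_h}\le\kappa D_y$. Summing over $y$ and applying Lemma 7, the pile lines have value at least
$$\int\!\!\int_{A_h}\min\{u,\pi_{A_h}\}\,\mathrm d\tau\,\mathrm dh-RV_1\ \ge\ \frac\gamma4\int a(h)^2\,\mathrm dh-RV_1.\tag{5}$$

*The pair line.* Its value is $\frac12(L-\iint e)$, where the integral is over all tiles. At height $h$, use $e\le u$ for $\tau<a(h)$ and $e\le1-R$ elsewhere. This gives
$$\int_0^{t(h)}e\le\beta a(h)+\frac\gamma2a(h)^2+(1-R)\big(t(h)-a(h)\big).$$
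By (4) and $1-\beta=2R$, the value of the pair line is at least
$$RN_1+\frac R2(L-N_1)-\frac\gamma4\int a(h)^2\,\mathrm dh.\tag{6}$$

The uniform lines have value at least $R(N_0+V_1)$. Adding (5) and (6) to this yields $\Phi\ge R(N_0+N_1+N_2)$. ∎

**Lemma 9.** *If the prediction is correct, then $\Phi\ge C\cdot\mathrm{OPT}(\sigma)$.*

*Proof.* Every $y\in Y$ now occupies exactly the heights $[0,nW_1)$. The tiles thus fill $[0,nW_1)\times[0,1)$, and those of size $y$ have total area $np_y$.

The input contains, fractionally and disjointly, $nw_B$ copies of each type $B$. Let $V_1$ be the total size of the small items in the copies with one large item. Then $V\ge nW_0+V_1$, and there are at least $n(W_1+2W_2)$ large items.

*The pile lines.* The supply is linear in the item counts, so we may sum Lemma 6 over these copies. The supply for $y$ is at least
$$\kappa\mu_y\sum_{y'\in Y}np_{y'}\phi(y',y)-R\mu_yV_1=\kappa D_ynp_y-R\mu_yV_1.$$
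The line receives an amount of at most $\kappa D_ynp_y$ of size $y$. Hence the pile lines have total value at least $\iint d-RV_1$.

*The plan lines.* The line of $B$ receives $znw_BB(x)$ of each small size $x$. If $B$ has no large item, its value is $znw_B$. Otherwise it receives at most $znw_B$ of its large size, since $e-d\le z$, and its value equals the amount of that size received. The plan lines therefore have total value $znW_0+\iint(e-d)$.

The uniform lines have value at least $R(nW_0+V_1)$, and the pair line has value at least $\frac12\big(nW_1+2nW_2-\iint e\big)$. Adding everything and applying Lemma 7,
$$\Phi\ge(1-\kappa)nW_0+\frac12\Big(nW_1+\iint e\Big)+nW_2\ge n\big((1-\kappa)W_0+CW_1+W_2\big).$$

By (2), it remains to check that $1-\kappa\ge C$. This is clear for $R=0$. Otherwise, $R\ge\frac43\kappa$ and $\gamma+\kappa\le3\kappa$ give $1-C\ge(\frac23+\frac14+\frac4{27})\kappa\ge\kappa$. ∎

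**Theorem 10.** *For every finite $S$, every $R\in[0,\frac12]$, and every $\kappa\in[\frac R2,\frac{3R}4]$, LC is $R$-robust and $C$-consistent, with $C$ given by (1) and additive constants $O(k^2)$. In particular:*

1. *The choice $\kappa=R/\sqrt2$ gives $C\ge1-\frac{2+\sqrt2}4R$. At $R=\frac12$, this is $\frac{6-\sqrt2}8>0.573$.*
2. *For $R\le0.388$, the choice $\kappa=R/\sqrt3$ gives $C=1-\frac{3+\sqrt3}6R$, that is, $R=(3-\sqrt3)(1-C)$.*

*Proof.* Combine Lemmas 5, 8, and 9. For part 1, use $\gamma\ge\kappa$ in (1). For part 2, we have $\kappa\le1-2R$, so $\gamma=2\kappa$. ∎

## 4 Purely Online Setting

In this section $S=F_k$ with $k\ge25$, so $\Lambda=\ln k-\ln\ln k>2$. Additive $O(1)$ terms in profit bounds may depend on $k$.

### 4.1 An Impossibility Result

We use the sequences of Csirik and Totik [6], as in [3]. The gain comes from also requiring competitiveness on their common prefix.

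**Theorem 11.** *Every possibly randomized $c$-competitive algorithm for $\mathrm{DBC}_{F_k}$ satisfies*
$$c\le\frac{1+H_I}{1+2H_I-2I/k}\qquad\text{for all integers }1\le I\le k/2.$$
*In particular, $c\le\frac12+\frac1{4\Lambda-8}$.*

*Proof.* Let $N$ be a multiple of $k!$, and present $N$ items of size $\frac1k$. Let $F$ be the expected number of covered bins, and let $q_i$ be the expected number of uncovered bins with at least $i$ items. Then
$$F\ge cN/k-O(1)\qquad\text{and}\qquad kF+\sum_{i\le I}q_i\le N.$$

If $N/i$ items of size $1-\frac ik$ follow, the optimum is $N/i$. Only the bins counted by $q_i$ can be completed by one new item, so the algorithm earns at most $F+\frac12(N/i+q_i)$. Thus $q_i\ge(2c-1)N/i-2F-O(1)$. Summing over $i\le I$,
$$N\ge(k-2I)F+(2c-1)NH_I-O(1).$$
Inserting the bound on $F$ and letting $N\to\infty$ gives the first claim.

Now take $I=\lfloor k/\ln k\rfloor$. Then $H_I\ge\ln(I+1)\ge\Lambda$ and $I/k\le1/\Lambda<\frac12$, so
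$$c-\frac12\le\frac{1+2I/k}{2+4H_I-4I/k}\le\frac{1+2/\Lambda}{4\Lambda}\le\frac1{4\Lambda-8}.\qquad∎$$

### 4.2 A Matching Algorithm

The proof above suggests making the number of piles with at least $i$ items roughly proportional to $1/i$. *Staircase Covering* (SC) does this for every sufficiently small size. Set
$$M=\lceil\Lambda\rceil+9,\qquad\delta=\frac1{2M},\qquad c=\frac{1+\delta}2,\qquad Q=k!.$$
Note that $c\le\frac23\le1-\delta$. Call an item *tiny* if its size is below $2\delta$.

#### The Strategy of Staircase Covering

The items of each tiny size are handled in *blocks* of $Q/\delta$ items. When the first item of a block arrives, SC places the whole block, using placeholders for the items still to come. Only $O(1)$ placeholders remain empty at the end, and each spoils at most one bin. We may therefore assume that whole blocks arrive at once.

A *staircase* of tiny size $x$ consists of $Q$ piles of items of size $x$, each with between $2$ and $m_x=\lceil2\delta/x\rceil$ items. For each $2\le m\le m_x$, exactly $Q/(m-1)$ piles have at least $m$ items. Hence, for $x<g<2\delta$,
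$$\text{the number of piles of level at least }g\text{ is }\ \frac Q{\lceil g/x\rceil-1}\ge\frac{Qx}g.\tag{7}$$
A pile *fits* a large size $y$ if $x<g_y<2\delta$ and its level is at least $g_y$. A pile is *free* until it is reserved for some large size.

> **Algorithm 2: SC.**
>
> *For a large item $y$:*
>
> 1. If an unused spare (see Step 4) has size at least $g_y$, join it. Such an item is *lucky*.
> 2. Otherwise the item is *unlucky*. Every $2M$th unlucky item of size $y$ is *selected*. All unselected unlucky items are paired by DNF.
> 3. A selected item takes an unused pile reserved for its size, if there is one. Otherwise, if some staircase has a free pile that fits $y$, reserve **all** such piles of that staircase for size $y$, and take one. If this also fails, the item *waits* alone in a bin.
>
> *For a block of tiny size $x$:*
>
> 4. Put $3Q$ items, called *spares*, alone in new bins.
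> 5. Put each of $Q$ further items on the waiting item with the largest gap not exceeding $x$, or discard it if there is none. An item stops waiting when it is covered.
> 6. Create a staircase, and let each waiting item retry Step 3. A pile taken now is built in that item's bin. The other piles get new bins.
> 7. Send the remaining items to a copy of DNF for size $x$.
>
> *For any other small item:* send it to a copy of DNF for its size.

Between arrivals, no waiting item has a fitting free pile or an unused pile reserved for its size. In Step 6, waiting items therefore take only piles of the new staircase, so no item is ever moved.

#### Analysis of SC

A staircase contains $Q(1+H_{m_x-1})$ items. Since $m_x-1\le k/M$ and $M\ge\frac12\ln k$, this is at most $Q(2+\ln(k/M))\le Q(\Lambda+3)$. Steps 4–6 thus use at most a fraction $\delta(\Lambda+7)\le\frac12-2\delta$ of a block. The fraction left for Step 7 is at least
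$$\tfrac12+2\delta\ge c(1+2\delta)\ge c(1+x).$$
For the other small sizes, DNF receives the fraction $1\ge c(1+x)$. So the copies of DNF for small sizes cover at least $cV-O(1)$ bins, where $V$ is the total size of the small items.

Fix an optimal solution. Call one of its covered bins *hard* if it has exactly one large item, that item is unlucky, and its small items have total size below $2\delta$. Let $\mathcal H$ be the set of large items in hard bins. Let $\mathcal A$ be the set of selected items that SC covers, and let $\ell$ be the number of lucky items.

**Lemma 12.** *$|\mathcal A|+\ell/3\ge\delta|\mathcal H|-O(1)$.*

*Proof.* For each size, the number of selected items is at least $\delta$ times the number of items of that size in $\mathcal H$, minus $1$. Items of $\mathcal H$ have gaps below $2\delta$. The lemma therefore holds if no item with such a gap is waiting at the end.

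Otherwise, let $y^*$ be an item waiting at the end with the smallest gap $g<2\delta$. Put $\omega(y)=\min\{1,g_y/g\}$. Every selected item with $\omega<1$ is covered, so
$$\sum_{y\in\mathcal A}(1-\omega(y))\ge\delta\sum_{y\in\mathcal H}(1-\omega(y))-O(1).\tag{8}$$

Give each block a credit of $\frac13$ for each of its used spares, $\omega(y)$ for each item $y$ it covers in Step 5, and $\omega(y)$ for each of its piles ever reserved for a size $y$. At most $Q$ reserved piles per size are unused. The total credit is therefore at most $\ell/3+\sum_{y\in\mathcal A}\omega(y)+O(1)$.

We show that a block of size $x$ has credit at least $Q\min\{1,x/g\}$.

- Suppose $x\ge g$ and the block precedes $y^*$. Since $y^*$ is unlucky, all $3Q$ spares of the block were used.
- Suppose $x\ge g$ and the block follows $y^*$. Since $y^*$ was never covered, each of the $Q$ items in Step 5 covered an item with gap at least $g$.
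- Suppose $x<g$. Since $y^*$ still waits, all piles of level at least $g$ in the block's staircase have been reserved. Let $g'$ be the minimum of $g$ and the gaps for which piles of this staircase were reserved. Then $g'>x$, and by Step 3 all its piles of level at least $g'$ have been reserved. By (7), there are at least $Qx/g'$ of them, and each gives credit at least $g'/g$.

The tiny items in the hard bin of $y$ have total size at least $g_y$, so their values $\min\{1,x/g\}$ sum to at least $\omega(y)$. Since a block has $Q/\delta$ items,
$$\frac\ell3+\sum_{y\in\mathcal A}\omega(y)\ge\delta\sum_{\text{tiny items }x}\min\{1,x/g\}-O(1)\ge\delta\sum_{y\in\mathcal H}\omega(y)-O(1).$$
Adding (8) proves the lemma. ∎

**Theorem 13.** *SC is $c$-competitive, where $c=\frac12+\frac1{4M}\ge\frac12+\frac1{4\Lambda+40}$.*

*Proof.* Let $\ell'$ be the number of unlucky items. By Lemma 12,
$$\mathrm{SC}(\sigma)\ge cV+\ell+\frac{1-\delta}2\ell'+|\mathcal A|-O(1)\ge cV+\frac23\ell+\frac{1-\delta}2\ell'+\delta|\mathcal H|-O(1).$$
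Each covered bin of the optimal solution contributes at least $c$ to the last expression:

- A bin without large items contributes at least $c$ through $cV$.
- A bin with a lucky item contributes at least $\frac23$.
- A bin with two unlucky items contributes at least $1-\delta$.
- A hard bin contributes at least $\frac{1-\delta}2+\delta=c$.
- Any other bin has one unlucky item and small items of total size at least $2\delta$. It contributes at least $\frac{1-\delta}2+2\delta c\ge c$. ∎

## 5 Concluding Remarks

Dividing the input between a consistent algorithm and a purely online one does not give the best guarantee for bin covering. Frequency predictions raise the consistency by a constant independent of $S$ even when the full guarantee of DNF is retained.

We have not determined the exact trade-off. Over all finite sets, the best consistency at robustness $\frac12$ lies between $\frac{6-\sqrt2}8$ and $\frac{17}{24}$. Layered Covering uses each pile only for the size it was built for, and sharing piles among sizes, as Staircase Covering does, may narrow this gap. Without predictions, the remaining gap is $O(1/\log^2k)$, and it is open whether the best bound in Theorem 11 is exact for large $k$.

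## References

1. S. Angelopoulos, S. Kamali, and K. Shadkami. Online bin packing with predictions. *Journal of Artificial Intelligence Research* 78:1111–1141, 2023.
2. S. F. Assmann, D. S. Johnson, D. J. Kleitman, and J. Y.-T. Leung. On a dual version of the one-dimensional bin packing problem. *Journal of Algorithms* 5, 1984.
3. M. Berg and S. Kamali. Online bin covering with frequency predictions. *SWAT 2024*, LIPIcs 294, 10:1–10:17. arXiv:2401.14881.
4. J. Boyar, L. M. Favrholdt, S. Kamali, and K. S. Larsen. Online bin covering with advice. *WADS 2019*. arXiv:1905.00066.
5. A. Brodnik, B. J. Nilsson, and G. Vujović. Online bin covering with exact parameter advice. arXiv:2309.13647, 2023.
6. J. Csirik and V. Totik. Online algorithms for a dual version of bin packing. *Discrete Applied Mathematics* 21, 1988.
7. L. Epstein. Online variable sized covering. *Information and Computation* 171, 2001.
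8. H. G. Landau. On dominance relations and the structure of animal societies: III. The condition for a score structure. *Bulletin of Mathematical Biophysics* 15, 1953.
9. R. Tijdeman. The chairman assignment problem. *Discrete Mathematics* 32, 1980.
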